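\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}

\title{\bf The complexity of exact cost bounds for\\ data-driven nonlinear optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
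Finitely many samples of an unknown Lipschitz input matrix determine a tightest lower bound on the optimal cost of an input-affine system. We ask how hard this bound is to compute when the control problem is fixed and only the data vary. Assume inactive state constraints, a cost strongly convex in the input, and data with inverse-polynomial separation and Lipschitz margin. Then semidefinite programming reaches accuracy $\varepsilon$ in time $\exp(O(\varepsilon^{-1/2}\log\frac1\varepsilon))$ times a polynomial in the data size. Under the exponential time hypothesis, the exponent $1/2$ is optimal for one problem with three states and three inputs. For that problem, no polynomial-time bound is tight up to a constant multiple of the true cost uncertainty unless $\mathrm P=\mathrm{NP}$. Unconditionally, its dynamics admit no polynomial-size moment relaxation that is accurate for all costs. With the same dynamics and a linear cost, approximating the best worst-case cost of a deterministic causal controller is PSPACE-hard. The lower bounds follow from a universality theorem: data that nearly saturate the Lipschitz bound can encode systems of linear inequalities.
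\end{abstract}

\section{Introduction}

We study optimal control of a system $\dot x=f(x)+G(x)u$ whose input matrix is known only through a Lipschitz constant and finitely many values $G(x_i)u_i$. Each matrix field compatible with this information has its own optimal cost. The infimum of these costs is the best lower bound that the data can certify. The best performance that they can guarantee is a minimax value over causal controllers. Our subject is the computation of these two numbers.

For linear systems, the matrix S-lemma gives semidefinite conditions that are necessary and sufficient for several data-based guarantees~\cite{vanWaarde}. For Lipschitz systems, the usual tool is the pointwise envelope of set-membership identification~\cite{Milanese}, which also underlies data-driven Hamiltonians~\cite{Strong}. Khattabi, Tacchi-B\'enard and Olaru~\cite{KTO} combine this envelope with occupation measures~\cite{Lasserre} and obtain convex lower bounds that converge as exciting data fill the state space. They point out that the envelope also admits non-Lipschitz behavior, propose to sharpen it, and leave the robust problem aside. A scalar example in their earlier work~\cite[Remark~4]{KTO25} suggests that the envelope might lose nothing. This raises the question of whether a tractable lossless formulation exists, as it does for linear systems.

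Robustness questions are often NP-hard when the system dimension grows~\cite{Blondel}. The closest results concern finite models. Coupling the uncertainty across states makes robust Markov decision problems NP-hard~\cite{Wiesemann}, and navigation in a graph that is discovered online is PSPACE-hard~\cite{PY}. Continuous team decision problems are shown to be intractable in~\cite{PT}. These reductions are free to design the coupling, the graph or the cost. Here the dimension, drift, cost and horizon are fixed, and the only coupling is the Lipschitz condition. The compatible fields are Lipschitz selections of affine subspaces, whose existence is studied, up to a constant factor in the Lipschitz bound, in~\cite{FS}.

We answer the question in the negative and quantify the price of exactness. With inactive state constraints, a strongly convex cost and regular data (Definition~\ref{def:regular}), the exact bound is computable to accuracy $\varepsilon$ in time essentially $\exp(\varepsilon^{-1/2})$ (Theorem~\ref{thm:upper}). We then show that datasets can encode polytopes (Theorem~\ref{thm:universal}). For one system with three states and three inputs, this has three consequences. First, under standard complexity hypotheses, the exponent $1/2$ is optimal and no polynomial-time bound has bounded relative conservatism (Theorem~\ref{thm:hard}). Second, with no such hypothesis, accurate moment relaxations have superpolynomial size (Theorem~\ref{thm:sdp}). Third, the robust value over deterministic controllers is PSPACE-hard (Theorem~\ref{thm:robust}). The hard datasets use several inputs and nearly saturate the Lipschitz bound. By contrast, a certifiably positive scalar gain with a cost minimized at zero input gives an exact envelope (Proposition~\ref{prop:scalar}).

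Section~\ref{sec:setting} defines the exact bounds, and Section~\ref{sec:upper} gives the algorithm. Section~\ref{sec:universal} proves the universality theorem. It is applied to the best case in Section~\ref{sec:best} and to robust control in Section~\ref{sec:robust}.

\vspace{.2cm}
\noindent{\bf Notation:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for coordinate vectors. For a real $z$, $[z]$ is the point of $[0,1]$ nearest to $z$. Constants $C$, and those in $O(\cdot)$, depend only on the fixed control problem unless indicated otherwise. Data are rational, and $|\cD|$ is the bit size of a dataset.

\section{Exact data-driven bounds}\label{sec:setting}

Fix polynomials $f,\ell,h$, a box $\cX\subset\R^n$, a polytope $\cU\subset\R^m$, a horizon $T$, a state $x_0$ and a constant $K>0$, all rational. For a measurable input $u:[0,T]\to\cU$, let
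\[
J_G(u)\triangleq\int_0^T\ell(x,u)\,dt+h(x(T)),\qquad \dot x=f(x)+G(x)u,\quad x(0)=x_0,
\]
and let $V(G)\triangleq\inf_uJ_G(u)$. Denote by $\cL_K$ the set of $K$-Lipschitz maps $G:\cX\to\R^{n\times m}$ with $\|G\|\le K$.

\begin{assumption}\label{ass:main}
The function $\ell(x,\cdot)$ is convex on $\cU$ for each $x\in\cX$. For every $G\in\cL_K$ and every input, the trajectory remains in $\cX$.
\end{assumption}

A dataset $\cD=\{(x_i,u_i,y_i)\}_{i\le N}\subset\cX\times(\cU\setminus\{0\})\times\R^n$ records the values $y_i=\dot x_i-f(x_i)$. The compatible models form the set
\[
\cL(\cD)\triangleq\{G\in\cL_K\mid G(x_i)u_i=y_i\text{ for all }i\}.
\]

\begin{definition}\label{def:values}
A \emph{controller} $\kappa$ consists of times $0=t_0<\dots<t_k=T$ and of maps that assign an input on $[t_j,t_{j+1})$ to the past trajectory $x|_{[0,t_j]}$. The best-case, worst-case and robust values are
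\[
V_-(\cD)\triangleq\inf_{G\in\cL(\cD)}V(G),\qquad V_+(\cD)\triangleq\sup_{G\in\cL(\cD)}V(G),\qquad R(\cD)\triangleq\inf_\kappa\sup_{G\in\cL(\cD)}J_G(\kappa).
\]
\end{definition}

Thus $[V_-,V_+]$ is the smallest closed interval certain to contain the true optimal cost, and $V_+\le R$. Controllers may learn $G$ during operation. Every bound valid for all compatible models, including those of~\cite{KTO}, is at most $V_-$.

\begin{definition}\label{def:regular}
For $0<\gamma<1$, a dataset is \emph{$\gamma$-regular} if distinct sample states are at least $\gamma$ apart and some $G^\circ\in\cL(\cD)$ belongs to $\cL_{(1-\gamma)K}$.
\end{definition}

Our algorithms receive $\gamma$, a $\gamma$-regular dataset and, where relevant, an accuracy $\varepsilon$. \emph{Polynomial time} means polynomial in $|\cD|$, $1/\gamma$ and $1/\varepsilon$. Since the dimension is fixed, dynamic programming on a grid approximates $V(G)$ in polynomial time when $G$ is known. The difficulties below are therefore caused by the uncertainty alone.

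\section{Semidefinite approximation of the exact bound}\label{sec:upper}

For $\varrho\le\gamma$, let $\cZ$ consist of the sample states and of the points of $\cX\cap\varrho\Z^n$ at distance at least $\varrho$ from them. Consider the semidefinite representable set
\[
\cK\triangleq\big\{(B_p)_{p\in\cZ}\ \big|\ \|B_p\|\le K,\ \ \|B_p-B_{p'}\|\le K\|p-p'\|,\ \ B_{x_i}u_i=y_i\big\}.
\]
We view $B\in\cK$ as a function on $\R^n$ by projecting onto $\cX$ and then taking a nearest point of $\cZ$. Each $G\in\cL(\cD)$ is uniformly within $C\varrho$ of the element obtained by restricting it to $\cZ$. The converse requires an argument, since a Lipschitz extension need not preserve the constant in the spectral norm.

\begin{lemma}\label{lem:grid}
If $\cD$ is $\gamma$-regular, every $B\in\cK$ is uniformly within $C\varrho^{1/4}\gamma^{-2}$ of some $G\in\cL(\cD)$.
\end{lemma}
\begin{proof}
We have $\|B(x)-B(x')\|\le K\|x-x'\|+C\varrho$. The mollification $G_1$ of $B$ at radius $\sqrt\varrho$ obeys the same inequality. It is within $C\sqrt\varrho$ of $B$, and its second derivatives are at most $C/\sqrt\varrho$. Comparing a directional derivative with a difference quotient of step $\varrho^{3/4}$ shows that $G_1$ is $(K+C\varrho^{1/4})$-Lipschitz.

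For each distinct sample state $p$, add $(B_p-G_1(p))(1-2\|x-p\|/\gamma)_+$ to $G_1$. These corrections do not overlap. The result $G_2$ matches the data and belongs to $\cL_{K+e}$, with $e=C\varrho^{1/4}/\gamma$. Take $G=(1-\alpha)G_2+\alpha G^\circ$ with $\alpha=\min\{1,e/(\gamma K)\}$.
\end{proof}

We discretize time by averaging along chords, as in average vector field integrators~\cite{Quispel}; see also~\cite{Veliov} on higher-order discretization of control systems. For a large integer $k$, set $s=T/k$ and $\varrho=(\gamma/k)^8$. Let $C_0$ be the maximal speed plus one. A \emph{plan} $\pi$ consists of $z_0=x_0$, nodes $z_1,\dots,z_k$ in an $s^3$-net of $\cX$ with $\|z_{j+1}-z_j\|\le C_0s$, and inputs $\bar u_0,\dots,\bar u_{k-1}$ in an $s^2$-net of $\cU$. There are $k^{O(k)}$ plans. Write $\langle\cdot\rangle_j$ for the mean over $k$ equally spaced points of the chord $[z_j,z_{j+1}]$, and define
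\[
d_j\triangleq\frac{z_{j+1}-z_j}{s}-\langle f+B\bar u_j\rangle_j,\qquad
\Phi(\pi,B)\triangleq h(z_k)+s\sum_{j<k}\big(\langle\ell(\cdot,\bar u_j)\rangle_j+C_1\|d_j\|\big).
\]
The constant $C_1$ is chosen in the next proof. For a fixed plan, minimizing $\Phi$ over $\cK$ is a semidefinite program. Let $W_k\triangleq\min_\pi\min_{B\in\cK}\Phi(\pi,B)$.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:main}, every $\gamma$-regular dataset satisfies $|W_k-V_-(\cD)|\le C/k$. If moreover $\nabla_u^2\ell\succeq\mu I$ on $\cX\times\cU$ with $\mu>0$, then
\[
|W_k-V_-(\cD)|\le C/k^2 .
\]
In that case, a lower bound within $\varepsilon$ of $V_-(\cD)$ is computable in time $\poly(|\cD|,1/\gamma)\exp\big(O(\varepsilon^{-1/2}\log\frac1\varepsilon)\big)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:grid}, replacing $\cK$ by $\cL(\cD)$ changes $W_k$ by $O(s^2)$. So does replacing $\langle\cdot\rangle_j$ by the exact mean over the chord. We make both replacements.

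Given $\pi$ and $G$, let $y$ be the polygon through the nodes and $\bar u$ the step input. On step $j$, the function $\dot y-f(y)-G(y)\bar u$ has mean $d_j$ and oscillation $O(s)$. Its integral over any interval $[0,t]$ therefore has norm at most $s\sum_j\|d_j\|+Cs^2$. By Gronwall's inequality, a sufficiently large $C_1$ gives $J_G(\bar u)\le\Phi(\pi,G)+Cs^2$. Hence $V_-\le W_k+Cs^2$.

Conversely, take $G\in\cL(\cD)$ and an input $u$ with trajectory $x$. Put $z_j=x(js)$, and let $\bar u_j$ and $v_j^2$ be the means of $u$ and $\|u-\bar u_j\|^2$ on step $j$. On that step,
\[
\dot x=f(z_j)+G(z_j)\bar u_j+O(s+\|u-\bar u_j\|),\qquad\text{so}\qquad\|x-y\|\le Cs(s+v_j).
\]
Since $u-\bar u_j$ has mean zero,
\[
d_j=\frac1s\int_{js}^{(j+1)s}\Big(f(x)-f(y)+(G(x)-G(y))\bar u_j+(G(x)-G(z_j))(u-\bar u_j)\Big)dt=O\big(s(s+v_j)\big).
\]
The same cancellation, applied to $\nabla_u\ell(x,\bar u_j)\cdot(u-\bar u_j)$, gives
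\[
\frac1s\int_{js}^{(j+1)s}\ell(x,u)\,dt\ge\langle\ell(\cdot,\bar u_j)\rangle_j-Cs(s+v_j)+\frac\mu2v_j^2,
\]
where $\mu=0$ is allowed. Rounding to the nets changes $\Phi$ by $O(s^2)$. Thus
\[
W_k\le J_G(u)+s\sum_{j<k}\Big(Cs^2+Csv_j-\frac\mu2v_j^2\Big).
\]
Each summand is at most $Cs$, and at most $Cs^2$ if $\mu>0$.

Finally, $G^\circ$ satisfies the inequalities of the bounded set $\cK$ with margin at least $\gamma K\varrho$. The ellipsoid method~\cite{GLS} therefore solves each program to accuracy $k^{-2}$ in time $\poly(|\cD|,1/\gamma,k)$. Take $k$ of order $\varepsilon^{-1/2}$ and subtract the error bound from the computed value.
\end{proof}

\section{Polytopes encoded by datasets}\label{sec:universal}

All our lower bounds concern the system
\begin{equation}\label{eq:plant}
\dot x=e_1+G(x)u,\qquad x_0=0,\quad\cX=[-3,3]^3,\quad\cU=[-1,1]^3,\quad T=K=1 .
\end{equation}
Its trajectories stay in $\cX$. For this system, $x_1,x_2,x_3$ and $u_1,u_2,u_3$ denote coordinates. We write $g=(\varphi,\psi)\in\R\times\R^2$ for the third row of $G$, which is a $1$-Lipschitz map into $\R^3$.

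The construction rests on one observation. Samples with input $e_1$ reveal $\varphi$ but not $\psi$. If two of them satisfy $|\varphi(p)-\varphi(p')|=\|p-p'\|$, then necessarily $\psi(p)=\psi(p')$. A chain of such samples is a wire that transports an unknown value, and the pointwise envelope does not see this. We use wires to realize planar frameworks that perform linear arithmetic, in the spirit of universality theorems for linkages~\cite{KM}.

\subsection{Cable frameworks}

A \emph{system of width $w$} consists of $r$ inequalities in $\theta\in[0,1]^q$, each of the form $\sum\pm\theta_j\le c$ with at most $w$ terms and an integer $|c|\le w$. Its solution set $P$ is assumed nonempty. A \emph{framework} is a finite graph with an affine subspace $A_v\subset\R^2$ at each vertex and a length $l_{vv'}$ on each edge, called a cable. A \emph{placement} is a choice of $\psi_v\in A_v$ with $\|\psi_v-\psi_{v'}\|\le l_{vv'}$ on all cables.

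\begin{lemma}\label{lem:cables}
For a system of width $w$ and a small rational $\eta>0$, one can construct a rational framework with at most $C_w(q+r)$ vertices and cables, lengths in $[\eta/2,21]$, and distinguished vertices $1,\dots,q$, such that:
\begin{enumerate}[i.]
\item for each $\theta\in P$, some placement in the disc $\|\psi\|\le21$ has $\psi_j=(\eta\theta_j,0)$ for $j\le q$;
\item if points $\psi_v\in A_v$ violate each cable constraint by at most $e\le\eta^2$, then some $\theta\in[0,1]^q$ satisfies $\|\psi_j-(\eta\theta_j,0)\|\le e$ for $j\le q$ and violates each inequality of the system by at most $C_w\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
With auxiliary variables in $[0,1]$, it suffices to realize the constraints
\begin{equation}\label{eq:ternary}
\tfrac12(\theta_++\theta_-)+\theta_0\le c\qquad\text{and}\qquad\tfrac12(\theta_++\theta_-)+\theta_0\ge c,\qquad c\in[0,2],
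\end{equation}
where variables may repeat. Indeed, these express the constant $0$, complements $1-\theta$, averages of two variables, and bounds on one variable. Complements remove negative signs, and a binary tree of averages computes a sum after padding with zeros. Errors grow by a factor depending only on $w$.

Each variable receives a vertex on the horizontal axis, tied to the fixed point $(\eta/2,0)$ by a cable of length $\eta/2$. Up to the error $e$, this confines it to the points $(\eta\theta,0)$ with $\theta\in[0,1]$.

For the first constraint in~\eqref{eq:ternary}, add a free vertex $(-7,0)+\zeta$ and two vertices on the lines
\[
(-16,\pm12)+\rho_\pm(25,\pm24)/7,\qquad\rho_\pm\in\R .
\]
Tie these two vertices to those of $\theta_\pm$ by cables of length $20+C\eta^2$, and to the free vertex by cables of length $15+C\eta^2$. Tie the free vertex to that of $\theta_0$ by a cable of length $7+\eta c+C\eta^2$. Project the three kinds of cable onto the unit vectors $(-4,\pm3)/5$, $(-3,\pm4)/5$ and $(1,0)$. Up to $O(\eta^2)$, we obtain
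\begin{equation}\label{eq:linearized}
\eta\theta_\pm\le\rho_\pm,\qquad3\rho_\pm\le-3\zeta_1\pm4\zeta_2,\qquad\eta\theta_0-\zeta_1\le\eta c .
\end{equation}
Eliminating $\rho_\pm$ and $\zeta$ gives the desired constraint up to $O(\eta)$.

Conversely, if the constraint holds, then~\eqref{eq:linearized} holds for $\rho_\pm=\eta\theta_\pm$, $\zeta_1=-\eta(\theta_++\theta_-)/2$ and $\zeta_2=3\eta(\theta_+-\theta_-)/8$. The components orthogonal to the projection directions are $O(\eta)$, so they add $O(\eta^2)$ to the distances. This is a placement once $C$ is large enough.

Reflecting the added vertices and their lines in the vertical line through $(\eta/2,0)$ replaces each $\theta$ by $1-\theta$. This realizes the second constraint in~\eqref{eq:ternary}.
\end{proof}

\subsection{From frameworks to data}

Divide $[0,1]$ into $M$ \emph{cells} of length $4a$, where $a=1/(4M)$. Let $1/\eta$ be a large integer and $\delta=\eta a/50$. With $a'=a-\delta/2$, define for $|s|\le2a$
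\[
\varphi_0(s)\triangleq\big(a'-\big||s|-a'\big|\big)_+,\qquad\chi(s)\triangleq\min\{1,(2a-|s|)/\delta\}.
\]
We identify cells with segments of the $x_1$-axis. The \emph{core} of a cell is the part within $2a-\delta$ of its center. On the core, $|\varphi_0'|=1$ and $\chi=1$. Off the core, $\varphi_0=0$.

Some variables $\theta_j$ are \emph{displayed}, each in its own cell, with center $X_j$. These cells are called active. A \emph{background} is a map $F$ from the half-space $H=\{x_3\ge0\}$ to $\R^{3\times3}$ that is $1$-Lipschitz and bounded by $\delta$ in the Frobenius norm, vanishes whenever $x_1$ lies in an active cell, and can be evaluated exactly at rational points in polynomial time. On $H$, set
\[
G_\theta(x)\triangleq\begin{cases}e_3\,\big(\varphi_0(x_1-X_j),\ \delta\theta_j\chi(x_1-X_j),\ 0\big)&\text{if $x_1$ is in the cell of $\theta_j$},\\F(x)&\text{otherwise,}\end{cases}
\]
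and let $g_\theta$ be its third row.

\begin{theorem}\label{thm:universal}
Let $K=1$, $\cU=[-1,1]^3$ and $\cX\supset[-2,2]^3$. Take a system of width $w$, an integer $M\ge C_w(q+r)$, active cells, a background and a rational $\nu\in(0,1)$. In time $\poly(M,1/\eta,1/\nu)$ one can construct a $\gamma$-regular dataset $\cD$, with $\gamma\le\nu$ and $1/\gamma\le\poly(M,1/\eta,1/\nu)$, such that:
\begin{enumerate}[i.]
\item for every $\theta\in P$, some $G\in\cL(\cD)$ equals $(1-\gamma)G_\theta$ on $H\cap\cX$;
\item every $G\in\cL(\cD)$ vanishes at the endpoints of active cells, and $\|G-F\|\le\nu$ at the points of $H\cap[-2,2]^3$ whose first coordinate is in no active cell;
\item for every $G\in\cL(\cD)$, there is $\theta\in[0,1]^q$, violating each inequality by at most $C_w\eta$, with $\|g-g_\theta\|\le\nu$ on all active cores.
\end{enumerate}
\end{theorem}
\begin{proof}
Scale the framework of Lemma~\ref{lem:cables} by $a/50$. Lengths now lie in $[\delta/2,a/2]$, and the placements provided by the lemma satisfy $\|\psi_v\|\le a/2$ and $\psi_j=(\delta\theta_j,0)$.

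\emph{Wires.} Give the vertices distinct abscissae $X_v\in(4a\Z+2a)\cap[-1,1]$. A displayed variable uses the center of its cell, and all other vertices use negative values. The wire of $v$ contains the segment $\{X_v\}\times[0,1]\times\{-4a\}$. If $v$ is displayed, it also contains the core of its cell and the vertical segment from $(X_v,0,-4a)$ to $(X_v,0,0)$. For the $k$-th cable, joining $v$ to $v'$ with length $l$, draw the path
\[
(X_v,4ak,-4a)\to(X_v,4ak,-8a)\to(X_{v'},4ak,-8a)\to(X_{v'},4ak,-4a).
\]
Remove from its horizontal part an open \emph{gap} of length $l$, centered at distance $2a$ from the first corner. Attach the two remaining pieces to the wires of $v$ and $v'$.

Below $H$, the \emph{nodes} are the ends of the gaps and the points of $a\Z^3$ on the wires. At such a node, let $\varphi$ be the distance to $\{az\mid z\in\Z^3,\ z_1+z_2+z_3\text{ even}\}$. Centers of gaps and cells belong to this set. On a core, the nodes are at offsets $0,\pm a',\pm2a'$ from the center, with $\varphi=\varphi_0$. Then $0\le\varphi\le a$, and consecutive nodes of a wire satisfy
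\begin{equation}\label{eq:tight}
|\varphi(p)-\varphi(p')|=\|p-p'\| .
\end{equation}

\emph{Reference fields.} Fix $\theta\in P$ and a corresponding placement. Prescribe $G_\theta$ on $H$, and the value $e_3(\varphi,\psi_v)$ at the nodes of wire $v$ below $H$. We claim that this is $1$-Lipschitz in the Frobenius norm. On the convex set $H$, it is continuous and $1$-Lipschitz on each of finitely many slabs. Any two prescribed values differ by at most $2a$, so it remains to check pairs closer than $2a$ that include a node below $H$. There are three kinds.
\begin{itemize}
\item Two nodes of one wire below $H$. They share $\psi_v$, and a distance function is $1$-Lipschitz.
\item Two nodes on opposite sides of a gap, at distances $s,s'\in\{l/2,a\}$ from its center. Their values of $\varphi$ are $s$ and $s'$, and $(s-s')^2+l^2\le(s+s')^2$.
\item A node $(X_j,0,-a)$ and a point of $H$, necessarily with $|x_1-X_j|\le\sqrt3a<2a-\delta$. Only $\varphi$ differs, by at most $a$, and the points are at least $a$ apart.
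\end{itemize}
By Kirszbraun's theorem~\cite{Kirszbraun}, a $1$-Lipschitz map from a subset of one Euclidean space to another has a $1$-Lipschitz extension to the whole space. Extend, and project onto the Frobenius unit ball. The resulting field $\widetilde G_\theta$ lies in $\cL_1$, since $\|\cdot\|\le\|\cdot\|_F$.

\emph{Data.} Sample $(1-\gamma)\widetilde G_\theta$ as follows. At every node, use the input $e_1$. At $(X_v,0,-4a)$, also use inputs $(0,\xi)\in\cU$, where $\xi$ runs through a rational basis of the normal space of $A_v$. Finally, take a grid in $H\cap[-2,2]^3$ whose mesh divides $\delta/2$ and is at most $\nu/10$. Use the inputs $e_1,e_2,e_3$ at each grid point whose first coordinate is not interior to an active cell. The recorded values are explicit and independent of $\theta$. For small $\gamma$, the dataset is $\gamma$-regular and (i) and (ii) hold.

\emph{Compatible fields.} Let $G\in\cL(\cD)$, and write $g/(1-\gamma)=(\tilde\varphi,\tilde\psi)$. This map is $(1+2\gamma)$-Lipschitz. Consider consecutive nodes at distance $d$, and a point between them at distance $s$ from the first. By~\eqref{eq:tight}, $\tilde\varphi$ has moved towards its next nodal value by at least $d-(1+2\gamma)(d-s)\ge s-2\gamma d$. The whole vector has moved by at most $(1+2\gamma)s$. Hence $\tilde\varphi$ is within $2\gamma d$ of its linear interpolant, and $\tilde\psi$ has moved by at most $Cd\sqrt\gamma$.

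Any two points of a wire are joined within it by a path of bounded length, so $\tilde\psi$ varies by at most $C\sqrt\gamma$ on each wire. Also, $\tilde\varphi$ takes the same value at both ends of a gap. The points $\tilde\psi(X_v,0,-4a)\in A_v$ therefore satisfy all cable constraints up to $C\sqrt\gamma$. Taking $\gamma$ to be a small multiple of $(\nu\eta\delta)^2$ and applying Lemma~\ref{lem:cables}(ii) proves (iii).
\end{proof}

\section{Hardness of the best case}\label{sec:best}

\subsection{Lower bounds for algorithms}

Equip~\eqref{eq:plant} with the cost
\begin{equation}\label{eq:cost}
J_G(u)=\int_0^1\|u\|^2dt-2x_3(1),
\end{equation}
which satisfies all the hypotheses of Theorem~\ref{thm:upper}.

\begin{lemma}\label{lem:value}
Let $G\in\cL_1$ satisfy $\|G(te_1)\|\le2a$ for $t\in[0,1]$, with $a$ small. Then every trajectory obeys $\|x(t)-te_1\|\le Ca\|u\|_{L^1}$, and
\[
V(G)=-\int_0^1\|g(te_1)\|^2dt+O(a^3).
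\]
\end{lemma}
\begin{proof}
The deviation $e=\|x-te_1\|$ satisfies $\dot e\le(2a+e)\|u\|$, which gives the first claim. Consequently
\[
J_G(u)=(1+O(a))\|u\|_{L^2}^2-2\int_0^1g(te_1)u\,dt .
\]
Completing the square gives the lower bound. The input $u=g(te_1)^\top$ gives the upper bound.
\end{proof}

A \emph{label cover} instance is a bipartite graph with edge set $E$, an alphabet $\Sigma$, and a map $\pi_{vv'}:\Sigma\to\Sigma$ for each edge from a left vertex $v$ to a right vertex $v'$. A labeling satisfies the edge if $\pi_{vv'}$ sends the label of $v$ to that of $v'$. We use the theorem of Moshkovitz and Raz~\cite{MR}. For each fixed $\beta>0$, a 3-SAT formula of size $n_0$ reduces in polynomial time to an instance of size $n_0^{1+o(1)}$ over a constant alphabet. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than $\beta|E|$ edges.

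The exponential time hypothesis (ETH) implies that 3-SAT cannot be solved in time $2^{o(n_0)}$~\cite{IPZ}. The passage from such games to quadratic maximization follows an idea of~\cite{BR}.

\begin{theorem}\label{thm:hard}
Consider the fixed problem~\eqref{eq:plant},~\eqref{eq:cost} with $\gamma$-regular datasets.
\begin{enumerate}[i.]
\item Approximating $V_-(\cD)$ within $\varepsilon$ is NP-hard, even when $1/\varepsilon$ and $1/\gamma$ are polynomial in $|\cD|$.
\item Under ETH, for no $\alpha<1/2$ can this be done in time $\poly(|\cD|,1/\gamma)\exp(O(\varepsilon^{-\alpha}))$.
\item Unless $\mathrm P=\mathrm{NP}$, for no constant $\Lambda\ge0$ does a polynomial-time algorithm always return a number $W$ with
\[
V_-(\cD)-\Lambda\big(V_+(\cD)-V_-(\cD)\big)\le W\le V_-(\cD).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\Lambda$, set $\beta=1/(20(\Lambda+1))$, and take a label cover instance as above, without isolated vertices. Consider the system
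\[
\sum_{i\in\Sigma}\theta_{v,i}\le1\quad\text{for each vertex }v,\qquad\theta_{v,i}\le\theta_{v',\pi_{vv'}(i)}\quad\text{for each edge $vv'$ and label }i .
\]
For each edge $vv'$ and label $i$, add a copy of $\theta_{v,i}$ and display it. The system has constant width and size $O(|E|)$, with constants depending on $\beta$, and $0\in P$. Let
\[
Q(\theta)\triangleq\frac1{|E|}\sum_{j\text{ displayed}}\theta_j^2 .
\]
A labeling that satisfies all edges gives a point of $P$ with $Q=1$.

Suppose instead that the formula is unsatisfiable, and that $\theta$ violates the system by at most $e\le1$. Label the vertices independently, giving $v$ the label $i$ with probability at least $\theta_{v,i}/2$. An edge $vv'$ is then satisfied with probability at least $\frac14\sum_i\theta_{v,i}(\theta_{v,i}-e)$. Averaging over edges and passing to the copies gives $Q(\theta)\le4\beta+C|\Sigma|e$. For $e=C_w\eta$ and a small constant $\eta$, this is at most $6\beta$.

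Apply Theorem~\ref{thm:universal} with $F=0$, $\nu=a^3$, and $M$ a constant multiple of $|E|$. Put
\[
A\triangleq|E||\Sigma|\int\varphi_0^2,\qquad\Delta\triangleq4a\delta^2|E| ,
\]
so that $\Delta$ is of order $|E|^{-2}$. By part (ii) of that theorem, a compatible $G$ has norm at most $2a$ on the axis segment, at most $\delta$ on active cells outside their cores, and at most $\nu$ on inactive cells. Lemma~\ref{lem:value} and part (iii) give
\[
V(G)=-A-\Delta Q(\theta)+O(|E||\Sigma|\delta^3+a^3).
\]
The same formula holds for the fields of part (i), with their own $\theta$. The error is $\Delta\cdot O(|\Sigma|\eta+\eta^{-2}|E|^{-1})$, which is at most $\beta\Delta$ for small $\eta$ and large instances.

Thus a satisfiable formula gives $V_-\le-A-(1-\beta)\Delta$, whereas an unsatisfiable one gives
\[
-A-7\beta\Delta\le V_-\le V_+\le-A+\beta\Delta .
\]
Accuracy $\varepsilon=\Delta/4$ separates the two cases, which proves (i). Since $\varepsilon^{-\alpha}\le n_0^{2\alpha+o(1)}$, we also obtain (ii). A number as in (iii) is at most $-A-0.95\Delta$ in the first case, and at least $-A-(7+8\Lambda)\beta\Delta\ge-A-0.4\Delta$ in the second. It therefore decides satisfiability.
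\end{proof}

\subsection{Lower bounds for moment relaxations}

Let $\Xi=[0,1]\times\cX\times\{\|B\|\le1\}\times\cU$. A compatible $G$ and an input $u$ define an occupation measure on $\Xi$, carried by the curve $(t,x(t),G(x(t)),u(t))$. For a polynomial $c$, let $V^c(\cD)$ be the infimum of its integrals against these measures, and let $L_z(c)$ be its pairing with a moment vector $z$.

\begin{definition}
A \emph{relaxation} of degree $d$ and size $S$ is a set $\cS$ that contains the moments up to degree $d$ of all these measures and is a linear image of the solution set of an $S\times S$ linear matrix inequality. It is \emph{$\varepsilon$-exact} if $\inf_{z\in\cS}L_z(c)\ge V^c(\cD)-\varepsilon$ whenever $\deg c\le d$ and $|c|\le1$ on $\Xi$.
\end{definition}

This covers the relaxations of~\cite{KTO} and their refinements by additional variables and valid semidefinite constraints. We use the theorem of Lee, Raghavendra and Steurer~\cite{LRS} that polynomial-size semidefinite relaxations cannot approximate MAX-3-SAT better than $7/8$, in the following form. Index coordinates by all clauses on three of $q$ Boolean variables. View an instance as a probability vector $I$ on clauses, with optimum $\mathrm{opt}(I)$. There is no family of sets with semidefinite representations of size $\poly(q)$ that contain the clause-satisfaction vectors of all assignments, and whose points $\sigma$ satisfy $I\cdot\sigma\le\mathrm{opt}(I)+1/100$ for every $I$.

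\begin{theorem}\label{thm:sdp}
For system~\eqref{eq:plant}, there is no polynomial $p$ such that every $\gamma$-regular dataset has, for all $d$ and $\varepsilon$, an $\varepsilon$-exact relaxation of degree $d$ and size at most $p(|\cD|,1/\gamma,d,1/\varepsilon)$.
\end{theorem}
\begin{proof}
Display variables $\theta_1,\dots,\theta_q$. For each clause $\Gamma$, also display a variable $\theta_\Gamma$ bounded above by the sum of its literals, a literal being $\theta_j$ or $1-\theta_j$. Apply Theorem~\ref{thm:universal} with $F=0$, $M=O(q^3)$, a small constant $\eta$ and $\nu=\eta\delta/q$. Let $b_j$ be the tent function of integral one on the core of variable $j$, and set
\[
c_\Gamma=b_\Gamma(t)\,[B_{32}/\delta],\qquad c_0=\sum_{j\le q}b_j(t)\dist\big([B_{32}/\delta],\{0,1\}\big)+\frac{C_2q}{\eta}\|u\| .
\]
Take a compatible $G$, its vector $\theta$ and any input. By Lemma~\ref{lem:value}, $[B_{32}/\delta]=\theta_j+O(\eta/q+\|u\|_{L^1}/\eta)$ while $t$ is in core $j$. Round $\theta_1,\dots,\theta_q$ to the nearest bits. A clause that fails after rounding has $\theta_\Gamma\le\sum_{j\le q}\dist(\theta_j,\{0,1\})+C\eta$. For large $C_2$, every trajectory therefore satisfies
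\begin{equation}\label{eq:sound}
\int_0^1\Big(\sum_\Gamma I_\Gamma c_\Gamma-c_0\Big)dt\le\mathrm{opt}(I)+C\eta .
\end{equation}
For a Boolean assignment with satisfaction vector $\sigma$, Theorem~\ref{thm:universal}(i) and the input $u=0$ give $\int c_0\le\eta$ and $\int c_\Gamma\ge\sigma_\Gamma-\eta$.

The functions $c_0,c_\Gamma$ have suprema and Lipschitz constants $\poly(q)$. Replace them by polynomials of degree $d=\poly(q)$ that are uniformly within $\eta$ of them on $\Xi$. Given a relaxation $\cS$ of degree $d$, the set
\[
\{\sigma\mid\exists z\in\cS:\ L_z(c_0)\le2\eta,\ \ \sigma_\Gamma\le L_z(c_\Gamma)+2\eta\ \text{ for all }\Gamma\}
\]
contains all satisfaction vectors. If $\cS$ is $\varepsilon$-exact for a suitable $\varepsilon=1/\poly(q)$, then~\eqref{eq:sound} gives $I\cdot\sigma\le\mathrm{opt}(I)+C\eta$ on this set. For small $\eta$, a relaxation of polynomial size would contradict~\cite{LRS}.
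\end{proof}

\section{Robust control}\label{sec:robust}

\subsection{The general case}

A value of $G$ met early on a trajectory constrains the values met later. Through Theorem~\ref{thm:universal}, the unknown field can thus store the history of a long game, although the state has only three coordinates.

\begin{theorem}\label{thm:robust}
For system~\eqref{eq:plant} with cost $J_G(u)=-x_3(1)$ and $\gamma$-regular datasets, approximating $R(\cD)$ within $\varepsilon$ is PSPACE-hard, even when $1/\varepsilon$ and $1/\gamma$ are polynomial in $|\cD|$.
\end{theorem}
\begin{proof}
Consider a quantified Boolean formula in variables $y_1,\dots,y_q$, quantified in this order, whose matrix is a disjunction of $p$ terms. Each term is a conjunction of three literals on distinct variables. Deciding such formulas is PSPACE-complete~\cite{SM}.

\emph{The game.} Let $L\ge q+3p$ be a large multiple of $4$, with $L=O(q+p)$. Round $k\le L$ has a variable $\theta_k$ and a penalty $P_k(z,\theta_k)$. Here $z\in\R$ is a register that the controller may change at the start of rounds $1,\dots,q+1$. For $k\le q$, set
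\[
P_k(z,\tau)=\begin{cases}\dist([z],\{0,1\})-\big|[\tau]-[z]\big|&\text{if $y_k$ is existential},\\-\dist([\tau],\{0,1\})&\text{if $y_k$ is universal.}\end{cases}
\]
The next $3p$ rounds correspond to the literals of the terms. For a literal of term $i$ on the variable $y_j$, impose $\theta_k=\theta_j$, or $\theta_k=1-\theta_j$ if it is negated, and set $P_k(z,\tau)=\omega_i(z)(1-[\tau])$. Here $\omega_1,\dots,\omega_p$ is the piecewise linear partition of unity on $\R$ with $\omega_i(i)=1$. In the remaining rounds, $\theta_k=0$ and $P_k=0$. All penalties lie in $[-1,1]$ and have bounded Lipschitz constants.

\emph{The data.} Choose
\[
\lambda=L^{-3},\qquad\eta=L^{-5},\qquad M=L^{22},\qquad Z=L^{-33},\qquad\nu=L^{-60}.
\]
Put $A=\int\varphi_0=O(L^{-44})$ and $S=\delta\int\chi$, which is of order $L^{-49}$. We work in translated coordinates in which the initial state is $\sigma e_3$, with $\sigma=L^2a^2$. Translating the dataset back changes all costs by a known constant.

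Round $k$ occupies the interval $[(k-1)/L,k/L]$ of the $x_1$-axis. A cell in the middle of its second quarter displays $\theta_k$. A cell in the middle of its fourth quarter displays a variable constrained to equal $1-\theta_k$. Let $b_k$ and $b_k'$ be the tent functions of integral one on its first and third quarters. With $c_k=\sigma+(k-1)(2A+S)+A$, define
\[
F(x)=LZ\sum_{k\le q+1}b_k(x_1)\,e_2e_3^\top+\lambda S\sum_{k\le L}b_k'(x_1)\Big(1-P_k\Big(\frac{x_2}Z,\frac{x_3-c_k}S\Big)\Big)e_3e_2^\top .
\]
Its norm is $O(L^{-31})$ and its Lipschitz constant is $O(L^{-2})$, so it is a background for large $L$. Let $\cD$ be given by Theorem~\ref{thm:universal}. The first term of $F$ lets $u_3$ move the register $z=x_2/Z$. The coordinate $x_3$ records $\theta_k$ in the second quarter, receives the penalty in the third, and cancels its record of $\theta_k$ in the fourth. Set $\Theta=\sigma+L(2A+S)+\lambda SL$.

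\emph{True formulas.} The controller applies $u_1=u_2=1$. In each round it holds $u_3$ constant, equal to the intended change of $z$ divided by $L$. Intended values lie in $\{0,\dots,p\}$, so this input is admissible. Fix any compatible $G$, with its vector $\theta$.

As long as $x_3>0$ and the state is within $2LZ$ of the axis, the following estimates hold. Over inactive cells, $G=F+O(\nu)$. Over an active cell, $\|G\|=O(a)$, so crossing it perturbs $x_1-t$ and $x_2$ by $O(a^2)$. If the cell displays the value $\tau$, crossing it increases $x_3$ by
\[
A+S\tau+O(a^3+aLZ+\delta^2)=A+S\big(\tau+O(\eta)\big).
\]
The three error terms come from the speed, the distance to the axis, and the part of the cell outside the core. There are $2L$ active cells. Hence $x_1=t+O(La^2)$ and $x_3=\sigma+O(La^2)$, and after each steering window $z$ is within $O(L^{-10})$ of its intended value. In particular, the state never leaves the region where the estimates hold.

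During the third quarter of round $k$, we get $(x_3-c_k)/S=\theta_k+O(L\eta+L\lambda)=\theta_k+O(L^{-2})$. So the controller can read $\theta_k$ to this accuracy before the next round. If $z_k$ is the register value in that quarter, summing the increments gives
\begin{equation}\label{eq:payoff}
x_3(1)=\Theta-\lambda S\Big(\sum_kP_k(z_k,\theta_k)+O(1/L)\Big).
\end{equation}

The controller follows a winning strategy for the formula. In an existential round, it steers $z$ to the chosen bit $y_k$. In a universal round, it takes for $y_k$ the bit nearest to its reading. In round $q+1$, it steers $z$ to the index of a true term. Up to $O(1/L)$, the first $q$ penalties sum to $-\sum_{j\le q}|\theta_j-y_j|$. The other penalties sum to $\sum_j|\theta_j-y_j|$ over the three variables of that term. The total is at most $O(1/L)$, so $R(\cD)\le-\Theta+\lambda S/4$.

\emph{False formulas.} Fix any controller. We use the fields of Theorem~\ref{thm:universal}(i) with Boolean $\theta$. For every input, $x_1=t$ and $x_3\ge\sigma-O(La^2)>0$. The trajectory thus stays in $H$, where the field is $(1-\gamma)G_\theta$. In particular, for $k\le q$, the closed-loop trajectory up to the start of the second quarter of round $k$ depends only on $\theta_1,\dots,\theta_{k-1}$.

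We may therefore choose the bits successively. If $y_k$ is existential, let $\theta_k$ be the bit nearest to $[z_k]$. If it is universal, follow a winning strategy for the universal player. This defines one compatible field, for which the first $q$ penalties vanish and every term contains a false literal. The register is frozen while the terms are read, and $\sum_i\omega_i=1$. Hence $\sum_kP_k(z_k,\theta_k)\ge1$.

Keep the realized function $u_3(\cdot)$ and replace $u_1,u_2$ by $1$. This leaves $x_1$ and $x_2$ unchanged. The entries of $g_\theta$ are nonnegative, so by the comparison principle for scalar differential equations it does not decrease $x_3(1)$. For the modified input,~\eqref{eq:payoff} holds by the same summation, with no restriction on $x_2$, because $G_\theta$ depends only on $x_1$ over active cells. Therefore $R(\cD)\ge-\Theta+3\lambda S/4$.

Accuracy $\varepsilon=\lambda S/5$ separates the two cases, and all parameters are polynomial in $L$.
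\end{proof}

Unless $\mathrm{NP}=\mathrm{PSPACE}$, the robust value therefore admits no general family of $\varepsilon$-tight upper certificates that have polynomial size and can be checked in polynomial time.

\subsection{Scalar gains}

The benchmarks of~\cite{KTO} have one input and a matrix known to be of the form $G=g(x)e_n$, with a scalar gain $g$. Restrict Definition~\ref{def:values} to such fields, and let $g_i$ be the gain measured at the sample state $x_i$. The envelope is the interval between
\[
\underline g(x)=\max_i\big(g_i-K\|x-x_i\|\big)\qquad\text{and}\qquad\overline g(x)=\min\Big\{K,\min_i\big(g_i+K\|x-x_i\|\big)\Big\}.
\]

\begin{proposition}\label{prop:scalar}
Under Assumption~\ref{ass:main}, suppose that the data are compatible with such a field, that $0\in\cU$ minimizes $\ell(x,\cdot)$ for every $x$, and that $\underline g>0$ on $\cX$. Then
\[
V_-(\cD)=V(\overline ge_n),\qquad V_+(\cD)=R(\cD)=V(\underline ge_n).
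\]
The best-case value is unchanged if the gain may vary measurably in time within the envelope.
\end{proposition}
\begin{proof}
Both $\underline g$ and $\overline g$ are compatible. A trajectory produced by a gain $b(t)>0$ and an input $u$ is also produced by any gain $b'(t)\ge b(t)$ and the input $ub/b'$. This input is admissible and costs no more. This proves the claims on $V_\pm$ and on time-varying gains.

It remains to show that $R\le V(\underline ge_n)$. We probe the system, as in~\cite{Ornik}. Fix an input $u^*$ and divide time into steps of length $s$. At the start $t_j$ of each step, apply a fixed nonzero input for time $s^2$. The observed displacement gives an estimate $\hat g_j=g(x(t_j))+O(s)$, which we raise to $\underline g(x(t_j))$ if necessary. For the rest of the step, apply $u^*(t)\,\underline g(x(t_j))/\hat g_j$. Uniformly over compatible $g$, Gronwall's inequality keeps the trajectory within $O(s)$ of that of $(\underline g,u^*)$. Its cost is at most $J_{\underline ge_n}(u^*)+O(s)$, with constants depending on $\min\underline g$. Let $s\to0$ and optimize over $u^*$.
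\end{proof}

\section{Conclusion}

For strongly convex costs, inactive state constraints and regular data, the exact best-case bound is computable in time essentially $\exp(\varepsilon^{-1/2})$, and ETH rules out a smaller exponent. With three inputs, data alone can couple distant values of the input matrix through linear inequalities. Some conservatism is then unavoidable in every polynomial-size moment relaxation, and exact robust control is PSPACE-hard. Under the hypotheses of Proposition~\ref{prop:scalar}, both problems reduce instead to optimal control of an explicit model.

Our reductions use data whose Lipschitz margin is only inverse-polynomial. They do not settle the case of a fixed margin, nor that of one or two inputs. We also prove no matching upper bound for the robust value, and we do not treat randomized controllers.

\end{document}
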